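\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Ho}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dto}{\stackrel{\mathsf d}{\longrightarrow}}

\title{Degenerate $U$- and $V$-statistics under strong mixing:\\
the critical smoothness of the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

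\begin{document}
\maketitle

\begin{abstract}
We determine how smooth the kernel of a degenerate $U$- or $V$-statistic has to
be for the classical limit theorem to hold under strong mixing. For observations
in $[0,1]^D$ with mixing coefficients $O(n^{-\theta})$, $\theta>1$, the critical
H\"older order is $D/(4\theta+2)$. Above this order the statistic, scaled by
$n$, converges to a Gaussian chaos of order two, for kernels of any degree.
Below it the theorem fails whatever centering is used, and the worst-case size
of the statistic for kernels of order $s$ is $n^{-1/2-(2\theta+1)s/D+o(1)}$. In
particular, for Lipschitz kernels every $\theta>1$ suffices if and only if
$D\le6$. The positive results hold for all kernels that factor through $\ell^p$
and its dual with $2\le p<4\theta+2$. The continuous mapping approach of Beutner
and Z\"ahle corresponds to $p=2$. The negative results rest on a stationary
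sequence built from Hadamard matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

The asymptotic theory of $U$- and $V$-statistics, founded by von Mises
\cite{Mises} and Hoeffding \cite{Hoeffding}, has two basic limit theorems. A
non-degenerate statistic is asymptotically normal at the rate $\sqrt n$. A
degenerate one, the typical case for a test statistic under its null hypothesis,
converges at the rate $n$ to a weighted sum of $\chi^2$ variables. For
absolutely regular sequences the degenerate part can be controlled without any
regularity of the kernel; see Yoshihara \cite{Yoshihara} and, for recent
results, Giraudo \cite{Giraudo}. For strongly mixing sequences the underlying
coupling is not available (Dehling \cite{Dehling83}), and the known results are
of two kinds.

Results of the first kind ask for a special structure of the kernel. This may be
a finite or absolutely convergent expansion (Carlstein \cite{Carlstein}, Borisov
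and Volodko \cite{BV}; see also Denker and Gordin \cite{DG}), positive
definiteness (Dehling, Sharipov and Wendler \cite{DSW}), or locally bounded
variation in the plane (Beutner and Z\"ahle \cite{BZ}). Beutner and Z\"ahle
point out that their continuous mapping approach does not reach degenerate
kernels of locally unbounded variation, and that the delta method of \cite{BZ12}
does not either. Results of the second kind combine a Lipschitz condition with
an approximate coupling, and they need a fast decay of the dependence. Leucht
\cite{Leucht} proves the degenerate limit theorem in this way under
$\tau$-dependence. For Lipschitz kernels on a compact interval and mixing
coefficients $\alpha(n)=O(n^{-\theta})$, the covariance inequality of Dehling
and Wendler \cite{DW} gives the rate $n$ if $\theta>3$, whereas the central
limit theorem only needs $\theta>1$. To our knowledge, it has not been known how
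much regularity is really required, or whether it has to depend on the mixing
rate. In this article we answer both questions.

Let $(X_i)$ be stationary with marginal law $F$, and let $F_n$ be the empirical
measure of $X_1,\dots,X_n$. For a symmetric kernel $g$ of degree $m\ge2$ put
$V_g(F):=\int g\dd F^{\otimes m}$. The $V$-statistic is $V_g(F_n)$, and the
$U$-statistic $U_{g,n}$ is the average of $g(X_{i_1},\dots,X_{i_m})$ over
distinct indices. Let $g_k$ be obtained from $g$ by integrating $m-k$ arguments
w.r.t.\ $F$. The von Mises decomposition reads
\begin{equation}\label{eq:mises}
V_g(F_n)-V_g(F)=\sum_{k=1}^m\binom mk\int g_k\dd(F_n-F)^{\otimes k}=L_n+R_n,
\end{equation}
where the linear part $L_n$ is the term $k=1$ and the degenerate part $R_n$ is
the rest. Let $\Ho^s$, $s>0$, be the H\"older space of functions on a cube whose
derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent
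$s-\lceil s\rceil+1$. Thus $\Ho^1$ consists of the Lipschitz functions. Suppose
that the $X_i$ take values in $[0,1]^D$, that $\alpha(n)=O(n^{-\theta})$ with
$\theta>1$, and that $g\in\Ho^s$. Everything is governed by the number
\begin{equation}\label{eq:gamma}
\gamma:=\frac12-\frac{(2\theta+1)s}{D}.
\end{equation}
Our main results, Theorems \ref{thm:holder} and \ref{thm:sharp}, say the
following.
\begin{itemize}
\item[(A)] If $\gamma<0$, that is, if $s>D/(4\theta+2)$, then $nR_n$ converges
in distribution to a Gaussian chaos of order two.
\item[(B)] If $\gamma\ge0$, then $\ex|nR_n|=O(n^{\beta})$ for every
$\beta>\gamma$.
\item[(C)] If $\gamma>0$, then the sequence and a degenerate kernel can be
chosen such that $n^{-\beta}(nR_n-c_n)$ is not tight for any $\beta<\gamma$ and
any constants $c_n$.
\end{itemize}
So, on an interval, the degenerate limit theorem holds for all $\theta>1$
exactly when $s\ge1/6$. For Lipschitz kernels it holds for all $\theta>1$
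exactly when $D\le6$, and in higher dimensions the critical mixing exponent is
$(D-2)/4$.

To explain the method, let $m=2$. The integration-by-parts formula of \cite{BZ}
can be read as a factorization of the kernel through a Hilbert space (Example
\ref{ex:hilbert}). We consider, more generally, kernels of the form
\begin{equation}\label{eq:rep}
h(x,y)=\langle\varphi(x),\psi(y)\rangle=\sum_{k}\varphi_k(x)\psi_k(y),
\qquad\varphi(x)\in\ell^p,\quad\psi(y)\in\ell^{p'},
\end{equation}
where $2\le p<\infty$ and $1/p+1/p'=1$. Every kernel in $\Ho^s$ has such a
representation if $p>D/s$. With $S_n(f):=\sum_{i=1}^n(f(X_i)-\int f\dd F)$ we
have
\begin{equation}\label{eq:pairing}
n\int h\dd(F_n-F)^{\otimes2}=\frac1n\,\langle S_n(\varphi),S_n(\psi)\rangle .
\end{equation}
For $p=2$ both sums satisfy a central limit theorem, and the Continuous Mapping
theorem applies. For $p>2$ this argument breaks down, because $S_n(\psi)$ may be
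almost as large as $n^{1/p'}$, even for independent data. However, a martingale
decomposition shows that $S_n(\psi)$ enters (\ref{eq:pairing}) only through its
conditional expectation given the past. By interpolation between $\ell^2$ and
$\ell^1$, conditioning gains the factor $\alpha(n)^{2/p}$ when $p>4$. The
resulting order $n^{1/p'-2\theta/p}$ is below $\sqrt n$ exactly when
$p<4\theta+2$, and (C) shows that this exponent cannot be improved.

The article has three further sections. Section \ref{sec:notions} fixes the
notation and describes the limit variable. In Section \ref{sec:rep} we prove a
moment bound and a limit theorem for kernels of the form (\ref{eq:rep}), which
may be unbounded and may live on any sample space. We then give examples and
deduce (A) and (B). Section \ref{sec:sharp} contains the construction that
proves (C).

\section{The notions of degeneracy and of the chaos limit}\label{sec:notions}

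Let $(X_i)_{i\in\Z}$ be a strictly stationary sequence with values in a
measurable space and with marginal law $F$. Put $\cF_k:=\sigma(X_i:i\le k)$ and
\[
\alpha(\cA,\cB):=\sup_{A\in\cA,\,B\in\cB}|\pr[A\cap B]-\pr[A]\pr[B]|,\qquad
\alpha(n):=\alpha(\cF_0,\sigma(X_i:i\ge n)).
\]
The following assumption is in force in this section and in Section
\ref{sec:rep}.

\begin{assumption}\label{ass}
We have $\alpha(n)=O(n^{-\theta})$ for some $\theta>1$, and $r$ is a fixed
number with $2\theta/(\theta-1)<r<\infty$.
\end{assumption}

We write $|\cdot|$ for the norm of the Banach space at hand, and $|\cdot|_u$ for
that of $\ell^u$ when the space has to be named. For a random vector $Z$ we put
$\|Z\|_t:=(\ex|Z|^t)^{1/t}$, and for a function $f$ on the sample space
$\|f\|_t:=\|f(X_0)\|_t$. The letters $C$ and $c$ denote positive constants that
do not depend on $n$. We use the covariance inequality of Dehling and Philipp
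\cite{DP}, Lemma 2.2: if $Y$ and $Z$ take values in a separable Hilbert space
and are measurable w.r.t.\ $\cA$ and $\cB$, respectively, then
\begin{equation}\label{eq:cov}
|\ex\langle Y,Z\rangle-\langle\ex Y,\ex Z\rangle|
\le15\,\alpha(\cA,\cB)^{1-2/t}\|Y\|_t\|Z\|_t,\qquad2<t\le\infty .
\end{equation}
Notice that $\sum_n\alpha(n)^{1-2/r}<\infty$ by the choice of $r$.

The statistics $V_g(F_n)$ and $U_{g,n}$ are called \emph{degenerate} if $g_1$ is
$F$-a.s.\ constant. Then $L_n=0$ in (\ref{eq:mises}).

By the central limit theorem of Ibragimov \cite{Ibragimov}, the
finite-dimensional distributions of $n^{-1/2}S_n(f)$, indexed by the bounded
measurable real functions $f$, converge to those of a centered Gaussian process
$G$ with
\[
\ex[G(f)G(f')]=\sum_{t\in\Z}\cov(f(X_0),f'(X_t)).
\]
For a kernel $h$ of degree two let
$h^\circ(x,y):=\int h\dd\bigl((\delta_x-F)\otimes(\delta_y-F)\bigr)$, and let
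$(X_i')$ be an independent copy of $(X_i)$. A random variable $Z(h)$ is called
the \emph{chaos limit} of $h$ if $Z(h)-\ex Z(h)$ belongs to the second Wiener
chaos of $G$ and
\begin{align}
\ex Z(h)&=\lim_{n\to\infty}\sum_{|t|<n}\Bigl(1-\frac{|t|}n\Bigr)
\ex[h^\circ(X_0,X_t)],\label{eq:mean}\\
\cov(Z(h),G(f)^2)&=2\sum_{t,t'\in\Z}\ex[h^\circ(X_0,X_0')f(X_t)f(X'_{t'})]
\qquad\text{for all bounded }f.\label{eq:chaos}
\end{align}
These properties determine $Z(h)$, because the variables $G(f)^2-\ex[G(f)^2]$
span a dense subspace of the second chaos. The existence of $Z(h)$ will be part
of our assertions. By Janson \cite{Janson}, Chapter 6, its law is that of
$\ex Z(h)+\sum_k\lambda_k(\xi_k^2-1)$, with independent standard normal $\xi_k$
and $\sum_k\lambda_k^2<\infty$.

\begin{remark}\label{rem:UV}
Let $g$ be continuous on $([0,1]^D)^m$. Among all $m$-tuples of indices,
$\binom m2n^{m-1}+O(n^{m-2})$ have exactly one coincidence, and $O(n^{m-2})$
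have more. Moreover, $F_n\to F$ weakly a.s.\ by the ergodic theorem. Hence
\[
n\bigl(V_g(F_n)-U_{g,n}\bigr)\longrightarrow
\binom m2\Bigl(\int g_2(x,x)\dd F(x)-V_g(F)\Bigr)\qquad\text{a.s.}
\]
So Theorems \ref{thm:holder} and \ref{thm:sharp} carry over to $U$-statistics,
the limit being shifted by this constant.
\end{remark}

\section{Representation (\ref{eq:rep}): A moment bound, limit theorems, and
examples}\label{sec:rep}

\subsection{The moment bound}

For kernels of higher degree we will need a vector-valued version of the pairing
in (\ref{eq:pairing}). The pairing itself is obtained from the following theorem
by taking $q=p$ and regarding $\R$ as a subspace of $\ell^q$.

\begin{theorem}\label{thm:moment}
Let $2\le p,q<\infty$, and assume that:
\begin{itemize}
\item[(a)] $\beta\ge0$ and $\beta>1/2-(2\theta+1)/p$,
\item[(b)] $A:\ell^q\times\ell^{p'}\to\ell^q$ is bilinear and has norm at most
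$1$,
\item[(c)] $\varphi$ and $\psi$ are measurable with values in $\ell^q$ and
$\ell^{p'}$, respectively, and $\|\varphi\|_r,\|\psi\|_r<\infty$.
\end{itemize}
Then, with a constant $C$ that does not depend on $A$, $\varphi$ and $\psi$,
\[
\ex|A(S_n(\varphi),S_n(\psi))|\le Cn^{1+\beta}\|\varphi\|_r\|\psi\|_r,
\qquad n\in\N .
\]
In particular, one can take $\beta=0$ if $p<4\theta+2$.
\end{theorem}

The proof needs four lemmas. All constants in them are independent of the
functions involved. We write
\[
M_n(f):=\Bigl\|\max_{k\le n}|S_k(f)|\Bigr\|_2,\qquad
y_n(f):=\|\ex[S_n(f)\mid\cF_0]\|_2 .
\]
The first lemma extends (\ref{eq:cov}) to $\ell^u$. Interpolation arguments of
this type are studied by Pisier \cite{PisierMem}.

\begin{lemma}\label{lem:interp}
Let $1<u<\infty$ and $0<\kappa<\min\{1/2,2/u,2/u'\}$. For every bounded
$\cB$-measurable $Z$ with values in $\ell^u$,
\[
\|\ex[Z\mid\cA]-\ex Z\|_2\le C\alpha(\cA,\cB)^\kappa\|Z\|_\infty .
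\]
\end{lemma}

\begin{proof}
Let $TZ:=\ex[Z\mid\cA]-\ex Z$. By (\ref{eq:cov}) with $t=\infty$ and
$Y=TZ/|TZ|_2$ (where $0/0:=0$), the operator $T$ maps $L^\infty(\ell^2)$ to
$L^1(\ell^2)$ with norm at most $15\alpha(\cA,\cB)$. It also maps $L^w(\ell^v)$
to itself with norm at most $2$, for all $v,w\in[1,\infty]$. By the condition on
$\kappa$ there are $v,w\in(1,\infty)$ with
\[
\frac1u=\frac\kappa2+\frac{1-\kappa}v,\qquad\frac12=\kappa+\frac{1-\kappa}w .
\]
We apply the Riesz--Thorin theorem for mixed norms (Benedek and Panzone
\cite{BP}); the passage to complex scalars only affects the constants. It shows
that $T$ maps $L^t(\ell^u)$, $t=w/(1-\kappa)$, to $L^2(\ell^u)$ with norm at
most $C\alpha(\cA,\cB)^\kappa$. Finally, $\|Z\|_t\le\|Z\|_\infty$.
\end{proof}

To apply this to partial sums we have to truncate them close to their typical
size. We use the argument of Hoffmann-J{\o}rgensen \cite{HJ} with a gap after
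the stopping time, as in the Ottaviani inequality of B\"ucher \cite{Buecher}.
The exponent $a$ below is that of the Fuk--Nagaev inequality in Rio \cite{Rio},
Chapter 6.

\begin{lemma}\label{lem:gap}
Let $u$ and $\kappa$ be as in Lemma \ref{lem:interp}, and let $\varepsilon>0$.
Put $a:=r(\theta+1)/(r+\theta)$, which exceeds $2$, and
$\eta:=\min\{a-2,1\}/4$. If $f$ is centered with values in $\ell^u$ and
$\|f\|_r\le1$, then for all $n,b\in\N$
\[
\|\ex[S_n(f)\mid\cF_{-b}]\|_2
\le Cb^{-\theta\kappa}n^\varepsilon\bigl(M_n(f)\vee\sqrt n\bigr)+Cn^{1/2-\eta}.
\]
\end{lemma}

\begin{proof}
Write $S_k=S_k(f)$ and $S^*=\max_{k\le n}|S_k|$. We first show that
\begin{equation}\label{eq:HJ}
\pr[S^*>4x]\le\pr[S^*>x]^2+Cnx^{-a},\qquad x\ge1 .
\end{equation}
Let $l:=\lfloor x^{r/(r+\theta)}\rfloor$, so that $l^{r-1}x^{-r}\le x^{-a}$ and
$l^{-1-\theta}\le Cx^{-a}$. If $l>n$, Markov's inequality gives
$\pr[S^*>x]\le n^rx^{-r}\le nx^{-a}$. Otherwise, split $\{1,\dots,n\}$ into at
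most $2n/l$ blocks $I_j=((j-1)l,jl]\cap[1,n]$. Outside an event of probability
at most $(2n/l)\,l^rx^{-r}$, we have $\sum_{i\in I_j}|f(X_i)|\le x$ for all $j$.
Suppose that this holds, that $S^*>4x$, and that the first index $\tau$ with
$|S_\tau|>x$ lies in $I_j$. Then $|S_k|\le3x$ for all $k\le(j+1)l$, $k\le n$,
and therefore
\[
\max_{(j+1)l<k\le n}|S_k-S_{(j+1)l}|>x .
\]
By stationarity, this event has probability at most $\pr[S^*>x]$. It is
separated from $\{\tau\in I_j\}\in\cF_{jl}$ by a gap of length $l$. So the
intersection of the two events has probability at most
$\pr[\tau\in I_j]\,\pr[S^*>x]+\alpha(l)$. Summing over $j$ gives (\ref{eq:HJ}).

Let $\Lambda:=M_n(f)\vee\sqrt n\in[\sqrt n,n]$ and $\pi(t):=\pr[S^*>t\Lambda]$,
and fix $k>\max\{a,2+2/\varepsilon\}$. For $t\ge2^k$ we have
$\pi(t)\le t^{-2}\le4^{-k}$, so that (\ref{eq:HJ}) yields
$\pi(4t)\le4^{-k}\pi(t)+Cn\Lambda^{-a}t^{-a}$. Since $k>a$, iteration gives
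$\pi(t)\le C(t^{-k}+n\Lambda^{-a}t^{-a})$ for all $t\ge1$. Hence
\[
\ex\bigl[|S_n|^2\one_{\{|S_n|>n^\varepsilon\Lambda\}}\bigr]
\le C\bigl(\Lambda^2n^{-\varepsilon(k-2)}+n\Lambda^{2-a}\bigr)
\le C(1+n^{2-a/2})\le Cn^{1-2\eta}.
\]
It remains to apply Lemma \ref{lem:interp} to
$S_n\one_{\{|S_n|\le n^\varepsilon\Lambda\}}$ and to recall that $\ex S_n=0$.
\end{proof}

The next lemma uses stationarity only. Part (i) is the maximal inequality of
Peligrad and Utev \cite{PU}, extended to smooth Banach spaces by Cuny
\cite{Cuny}. Part (ii) is a bilinear counterpart, which we prove with the dyadic
scheme of Peligrad, Utev and Wu \cite{PUW}. Its point is that $M_n(\psi)$ does
not appear.

\begin{lemma}\label{lem:dyadic}
Let $A$, $\varphi$ and $\psi$ be as in Theorem \ref{thm:moment}, with $\varphi$
and $\psi$ centered. Let $n=2^K$ and
$\Delta_K(f):=\|f\|_2+\sum_{k=0}^K2^{-k/2}y_{2^k}(f)$. Then:
\begin{itemize}
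\item[(i)] $M_n(\varphi)\le C\sqrt n\,\Delta_K(\varphi)$.
\item[(ii)] $\displaystyle
\ex\max_{l\le n}\Bigl|\sum_{j=1}^lA(S_{j-1}(\varphi),\psi(X_j))\Bigr|
\le Cn\,\Delta_K(\psi)\max_{0\le k\le K}2^{-k/2}M_{2^k}(\varphi)$.
\end{itemize}
\end{lemma}

\begin{proof}
As $\ell^q$ is $2$-smooth, martingale differences $(d_i)$ in $\ell^q$ satisfy
\begin{equation}\label{eq:mart}
\Bigl\|\max_l\Bigl|\sum_{i\le l}d_i\Bigr|\Bigr\|_t
\le C\Bigl\|\Bigl(\sum_i|d_i|^2\Bigr)^{1/2}\Bigr\|_t,\qquad t=1,2;
\end{equation}
see Pisier \cite{PisierBook}, Chapter 10. We begin with (ii). Put
$\Phi_j:=S_j(\varphi)$ and $\Phi^*:=\max_{j\le n}|\Phi_j|$. For $0\le k\le K$
and $N=2^k$ define
\[
Y_{k,i}:=\ex[S_{(i+1)N}(\psi)-S_{iN}(\psi)\mid\cF_{iN}],\qquad
T_k(l):=\sum_{i=0}^{l-1}A(\Phi_{iN},Y_{k,i}),
\]
and $T_k^*:=\max_{l\le n/N}|T_k(l)|$. Then $\|Y_{k,i}\|_2=y_N(\psi)$ and
$Y_{k+1,i}=Y_{k,2i}+\ex[Y_{k,2i+1}\mid\cF_{2iN}]$. For $k<K$ it follows that
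\begin{align*}
T_k(2l)-T_{k+1}(l)={}&\sum_{i=0}^{l-1}
A\bigl(\Phi_{2iN},\,Y_{k,2i+1}-\ex[Y_{k,2i+1}\mid\cF_{2iN}]\bigr)\\
&+\sum_{i=0}^{l-1}A\bigl(\Phi_{(2i+1)N}-\Phi_{2iN},\,Y_{k,2i+1}\bigr).
\end{align*}
The first sum is a martingale in $l$ w.r.t.\ $(\cF_{2lN})$. We use
(\ref{eq:mart}) with $t=1$, bound $|\Phi_{2iN}|$ by $\Phi^*$, and apply the
Cauchy--Schwarz inequality. This shows that the maximum of its norm has
expectation at most $CM_n(\varphi)\sqrt{n/N}\,y_N(\psi)$. The same bound holds
for the expectation of
\[
\max_l|T_k(2l+1)-T_k(2l)|\le\Phi^*\Bigl(\sum_{i<n/N}|Y_{k,i}|^2\Bigr)^{1/2}.
\]
The norms of the terms in the second sum have total expectation at most
$(n/N)M_N(\varphi)y_N(\psi)$. With $\mu:=\max_{k\le K}2^{-k/2}M_{2^k}(\varphi)$
we obtain
\[
\ex T_k^*\le\ex T_{k+1}^*+Cn\mu\,2^{-k/2}y_{2^k}(\psi).
\]
Moreover, $T_K^*=0$ because $\Phi_0=0$. The sum in (ii) differs from $T_0(l)$ by
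the martingale with differences $A(\Phi_{j-1},\psi(X_j)-Y_{0,j-1})$. As above,
its maximum has expectation at most $Cn\mu\|\psi\|_2$. Summing over $k$ proves
(ii).

For (i), repeat the argument with $\varphi$ in the place of $\psi$, with $y$ in
the place of $A(\Phi_j,y)$, and with $t=2$. The second sum is then absent, and
$\|T_K^*\|_2=y_n(\varphi)$.
\end{proof}

\begin{lemma}\label{lem:two}
In the setting of Theorem \ref{thm:moment}, let $\varphi$ and $\psi$ be centered
with $\|\varphi\|_r,\|\psi\|_r\le1$. Then:
\begin{itemize}
\item[(i)] $M_n(\varphi)\le C\sqrt n$.
\item[(ii)] $y_n(\psi)\le Cn^{1/2+\beta-\delta}$ for some $\delta>0$ that does
not depend on $\psi$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Shifting the range of summation by $b$ changes at most $2b$ terms. Hence
$y_n(\varphi)\le2b+\|\ex[S_n(\varphi)\mid\cF_{-b}]\|_2$. We apply Lemma
\ref{lem:gap} with $u=q$, any admissible $\kappa$, $b=\lceil n^{1/4}\rceil$ and
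$\varepsilon=\theta\kappa/8$. This gives
$y_n(\varphi)\le Cn^{-\delta}(M_n(\varphi)+\sqrt n)$ for some $\delta>0$. By
Lemma \ref{lem:dyadic}(i), the numbers $\mu_k:=2^{-k/2}M_{2^k}(\varphi)$ satisfy
\[
\mu_K\le C_0\Bigl(1+\sum_{k=0}^K2^{-k\delta}\mu_k\Bigr),\qquad K\ge0,
\]
for some constant $C_0$. Choose $k_0$ with $C_0\sum_{k>k_0}2^{-k\delta}\le1/2$,
and use the trivial bound $\mu_k\le2^{k/2}$ for $k\le k_0$. Then
$\max_{k\le K}\mu_k\le C+\frac12\max_{k\le K}\mu_k$, so $(\mu_k)$ is bounded.
This proves (i), because $M_n(\varphi)$ is non-decreasing in $n$.

(ii) By (\ref{eq:cov}), the operator $f\mapsto S_n(f)$ maps $L^r(F;\ell^2)$ to
$L^2(\ell^2)$ with norm at most $C\sqrt n$. It maps $L^r(F;\ell^1)$ to
$L^2(\ell^1)$ with norm at most $2n$. Interpolation gives
$\|S_n(\psi)\|_2\le Cn^{1/p'}$. Every partial sum is a sum of dyadic blocks of
distinct lengths. So, for $2^{K-1}<n\le2^K$,
\[
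M_n(\psi)\le\sum_{k=0}^K2^{(K-k)/2}\|S_{2^k}(\psi)\|_2\le Cn^{1/p'}\log(2n).
\]
Choose $0<\kappa<\min\{1/2,2/p\}$ with $1/p'-\theta\kappa<1/2+\beta$. For
$p\ge4$ this is possible by (a), since $1/p'-2\theta/p=1-(2\theta+1)/p$. For
$p<4$ it is possible since $\theta>1$. Lemma \ref{lem:gap} with $u=p'$ and a
small $\varepsilon$ now gives a $\delta\in(0,1/4]$ with
\[
\|\ex[S_l(\psi)\mid\cF_{-b}]\|_2\le Cb^{1/2+\beta-\delta},\qquad1\le l\le b .
\]
Split $\{2,\dots,n\}$ into the blocks $(2^k,2^{k+1}]\cap[1,n]$, apply this bound
with $b=2^k$ to each of them, and sum the geometric series.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
We may assume that $\varphi$ and $\psi$ are centered and that
$\|\varphi\|_r,\|\psi\|_r\le1$. Split
$\sum_{i,j\le n}A(\varphi(X_i),\psi(X_j))$ according to $i<j$, $i=j$ and $i>j$.
The diagonal part has expected norm at most $n$. Lemma \ref{lem:two}(ii) gives
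$\Delta_K(\psi)\le C2^{K\beta}$. Hence, by Lemma \ref{lem:two}(i) and Lemma
\ref{lem:dyadic}(ii) with $2^{K-1}<n\le2^K$, the part $i<j$ has expected norm at
most $Cn^{1+\beta}$. The part $i>j$ is the part $i<j$ for the reversed sequence
$(X_{n+1-i})_{i\in\Z}$, which is stationary and has the same mixing
coefficients.
\end{proof}

\subsection{The weak limit theorem}

\begin{theorem}\label{thm:limit}
Assume that:
\begin{itemize}
\item[(a)] $h$ has the representation (\ref{eq:rep}) with $2\le p<4\theta+2$,
\item[(b)] $\varphi$ and $\psi$ are measurable, and
$\|\varphi\|_r,\|\psi\|_r<\infty$.
\end{itemize}
Then the chaos limit $Z(h)$ exists, and for every bounded measurable $f$
\[
\Bigl(n^{-1/2}S_n(f),\;n\int h\dd(F_n-F)^{\otimes2}\Bigr)\dto(G(f),Z(h)).
\]
\end{theorem}

\begin{proof}
Let $Z_n(\varphi,\psi)$ denote the expression in (\ref{eq:pairing}). First let
$\varphi=\sum_ka_k\one_{A_k}$ and $\psi=\sum_lb_l\one_{B_l}$ be simple
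functions. By the central limit theorem and the Continuous Mapping theorem, the
asserted convergence holds with the limit
\[
Z(\varphi,\psi):=\sum_{k,l}\langle a_k,b_l\rangle G(\one_{A_k})G(\one_{B_l}).
\]
This variable satisfies (\ref{eq:mean}) by the definition of $G$, and
(\ref{eq:chaos}) by Wick's formula. By Theorem \ref{thm:moment} and Fatou's
lemma, $\ex|Z(\varphi,\psi)|\le C\|\varphi\|_r\|\psi\|_r$. As simple functions
are dense, $Z$ extends to a bounded bilinear map from
$L^r(F;\ell^p)\times L^r(F;\ell^{p'})$ to $L^1$. The bilinear maps $Z_n$ are
bounded uniformly in $n$, again by Theorem \ref{thm:moment}. So the convergence
extends to all $\varphi$ and $\psi$ by Billingsley \cite{Billingsley}, Theorem
3.2.

It remains to identify the limit. On Gaussian polynomials of degree at most two,
the norms of $L^1$ and $L^2$ are equivalent (Janson \cite{Janson}, Chapter 5).
Hence $Z(\varphi,\psi)-\ex Z(\varphi,\psi)$ lies in the second chaos, and the
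left-hand sides of (\ref{eq:mean}) and (\ref{eq:chaos}) are continuous in
$(\varphi,\psi)$. The sum in (\ref{eq:mean}) equals $\ex Z_n(\varphi,\psi)$, so
(\ref{eq:mean}) extends by uniform boundedness. The term $(t,t')$ in
(\ref{eq:chaos}) equals
\[
\bigl\langle\cov(\varphi(X_0),f(X_t)),\,\cov(\psi(X_0),f(X_{t'}))\bigr\rangle .
\]
By duality and the scalar case of (\ref{eq:cov}), the first vector has norm at
most $C(1+|t|)^{-\theta(1-2/r)}\|\varphi\|_r\|f\|_\infty$, and likewise for the
second. So the series converges absolutely and is continuous in
$(\varphi,\psi)$, and (\ref{eq:chaos}) extends as well.
\end{proof}

\subsection{Examples for the representation (\ref{eq:rep})}

\begin{example}[The case $p=2$]\label{ex:hilbert}
Positive definite kernels with a separable feature space have a representation
(\ref{eq:rep}) with $p=2$. So do kernels $\sum_k\lambda_ke_k(x)e_k(y)$ with
uniformly bounded $e_k$ and $\sum_k|\lambda_k|<\infty$.

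For real observations, Beutner and Z\"ahle \cite{BZ} give conditions under which
\[
R_n=\iint(F_n-F)((-\infty,t_1))\,(F_n-F)((-\infty,t_2))\dd g(t_1,t_2).
\]
Suppose, as they do, that the measure $\mu:=|\mathrm{d}g|/(w\otimes w)$ is
finite for a weight $w(t)=(1+|t|)^\lambda$. Let $\varphi(x)$ be the function
$(t_1,t_2)\mapsto w(t_1)(\delta_x-F)((-\infty,t_1))$. Define $\psi(x)$ in the
same way with $t_2$, multiplied by the sign of $\mathrm{d}g$. Both functions are
bounded by $w(x)+\int w\dd F$, and
$n^2R_n=\langle S_n(\varphi),S_n(\psi)\rangle$ in the Hilbert space $L^2(\mu)$.
So Theorem \ref{thm:limit} applies if $\int w^r\dd F<\infty$. In these examples
one could also use the central limit theorem in Hilbert space.
\end{example}

\begin{example}[H\"older kernels]\label{ex:holder}
Let $h(x,y,z)$ belong to $\Ho^s$, where $x,y\in[0,1]^D$ and $z\in[0,1]^{D'}$ is
a parameter, absent if $D'=0$. Consider the nested partitions of $[0,1]^D$ into
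dyadic cubes. For a cube $I$ with side $2^{-j}$ and center $c_I$, let $P_I$ be
the Taylor polynomial of $h$ in the variable $y$ at $c_I$, of degree
$\lceil s\rceil-1$. Let $\hat I$ be the parent of $I$, and put $P_{\hat I}:=0$
if $j=0$. We have $|h-P_I|\le C2^{-js}$ for $y\in I$. Expanding
$P_I-P_{\hat I}$ in the functions
$e_\iota(y):=\one_I(y)(2^j(y-c_I))^\nu$, where $\iota=(I,\nu)$ and $\nu$ is a
multi-index with $|\nu|<s$, we obtain the telescoping series
\[
h(x,y,z)=\sum_\iota h_\iota(x,z)\,e_\iota(y).
\]
We call $j=j(\iota)$ the level of $\iota$. There are at most $C2^{jD}$ indices
of level $j$. All norms on the polynomials of a given degree are equivalent, and
the derivatives of $h$ of order less than $s$ are H\"older continuous with
exponent $\rho:=s-\lceil s\rceil+1$. Therefore
\begin{equation}\label{eq:coeff}
|h_\iota(x,z)|\le C2^{-js},\qquad
|h_\iota(x,z)-h_\iota(x,z')|\le C|z-z'|^\rho .
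\end{equation}
Let $p\ge2$ with $p>D/s$, and choose $\varepsilon>0$ with $s-3\varepsilon>D/p$.
Then $\psi:=(2^{-j\varepsilon}e_\iota)_\iota$ is bounded in $\ell^1$, hence in
$\ell^{p'}$, and $\varphi:=(2^{j\varepsilon}h_\iota(\cdot,z))_\iota$ is bounded
in $\ell^p$. So $h(\cdot,\cdot,z)$ has the representation (\ref{eq:rep}) for
every $z$. Notice that the choice $p=2$ is available here only if $s>D/2$.
\end{example}

\begin{example}[Unbounded kernels]
Let $h$ have the representation (\ref{eq:rep}) with bounded $\varphi$ and
$\psi$, and $p<4\theta+2$. Then Theorem \ref{thm:limit} applies to
$w(x)w(y)h(Tx,Ty)$, for every measurable map $T$ into the domain of $\varphi$
and $\psi$ and every $w\in L^r(F)$.
\end{example}

\subsection{H\"older kernels of arbitrary degree}

\begin{theorem}\label{thm:holder}
Let $\gamma$ be given by (\ref{eq:gamma}), and assume that:
\begin{itemize}
\item[(a)] $(X_i)$ is strictly stationary with values in $[0,1]^D$, and
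$\alpha(n)=O(n^{-\theta})$ with $\theta>1$,
\item[(b)] $g\in\Ho^s$ is a symmetric kernel of degree $m\ge2$.
\end{itemize}
Then the following assertions hold:
\begin{itemize}
\item[(i)] If $s>D/(4\theta+2)$, then
$(\sqrt nL_n,\,nR_n)\dto\bigl(mG(g_1),\binom m2Z(g_2)\bigr)$. In the degenerate
case, in particular,
\[
n\bigl(V_g(F_n)-V_g(F)\bigr)\dto\binom m2Z(g_2).
\]
\item[(ii)] If $s\le D/(4\theta+2)$, then $\ex|nR_n|=O(n^\beta)$ for every
$\beta>\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i) put $\beta:=0$. In both cases we can choose $p\ge2$ with $p>D/s$ and
$\beta>1/2-(2\theta+1)/p$. The terms $k=1,2$ of (\ref{eq:mises}) are covered by
Example \ref{ex:holder}, together with Theorem \ref{thm:limit} in case (i) and
Theorem \ref{thm:moment} in case (ii).

Let $k\ge3$. We apply Example \ref{ex:holder} to $h=g_k$ with $D'=D(k-2)$, and
put
\[
H_n(z):=n\int h(\cdot,\cdot,z)\dd(F_n-F)^{\otimes2},\qquad z\in[0,1]^{D'}.
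\]
Taking a weighted geometric mean of the two bounds in (\ref{eq:coeff}), we get
\[
|h_\iota(x,z)-h_\iota(x,z')|\le C2^{-j(s-\varepsilon)}|z-z'|^{\rho'},
\qquad\rho':=\rho\varepsilon/s .
\]
Fix $q\ge2$ with $q\varepsilon>D$ and $q\rho'\ge2D'$. For $l\ge1$, let $W$ range
over the dyadic cubes in $[0,1]^{D'}$ with side $2^{-l}$, and denote the center
of $W$ by $z_W$. Define
\[
\varphi_{W,\iota}(x):=2^{j(s-2\varepsilon)}
\bigl(h_\iota(x,z_W)-h_\iota(x,z_{\hat W})\bigr),\qquad
A(a,b)_W:=\sum_\iota\omega_\iota\,a_{W,\iota}\,b_\iota,
\]
where $\omega_\iota:=2^{-j(s-3\varepsilon)}$. Then
$|\varphi(x)|_q\le C2^{-l\rho'+lD'/q}\le C2^{-l\rho'/2}$. Since
$|A(a,b)_W|\le|\omega|_p|b|_{p'}\sup_\iota|a_{W,\iota}|$, the bilinear map
$A:\ell^q\times\ell^{p'}\to\ell^q$ has norm at most $|\omega|_p<\infty$. With
$\psi$ from Example \ref{ex:holder},
\[
A(S_n(\varphi),S_n(\psi))_W=n\bigl(H_n(z_W)-H_n(z_{\hat W})\bigr).
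\]
Thus Theorem \ref{thm:moment} yields
$\ex\max_W|H_n(z_W)-H_n(z_{\hat W})|\le Cn^\beta2^{-l\rho'/2}$, with $C$
independent of $l$. It also yields $\ex|H_n(z)|\le Cn^\beta$ for each fixed $z$.
Let $\pi_l(z)$ be the center of the cube with side $2^{-l}$ that contains $z$.
As $H_n$ is continuous, summation over the levels gives
\begin{equation}\label{eq:chain}
\ex\sup_z|H_n(z)-H_n(\pi_l(z))|\le Cn^\beta2^{-l\rho'/2},\qquad
\ex\sup_z|H_n(z)|\le Cn^\beta .
\end{equation}
Now $n\int g_k\dd(F_n-F)^{\otimes k}=\int H_n\dd(F_n-F)^{\otimes(k-2)}$, and the
last measure has total variation at most $2^{k-2}$. So (ii) follows from the
second bound in (\ref{eq:chain}).

In case (i), for fixed $l$,
\[
\int H_n\circ\pi_l\dd(F_n-F)^{\otimes(k-2)}
=\sum_WH_n(z_W)\,(F_n-F)^{\otimes(k-2)}(W).
\]
This tends to zero in probability, because $H_n(z_W)$ is bounded in $L^1$ and
the second factor tends to zero by the ergodic theorem. By the first bound in
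(\ref{eq:chain}), replacing $H_n$ by $H_n\circ\pi_l$ causes an error of at most
$C2^{-l\rho'/2}$ in $L^1$. Letting $l\to\infty$, we see that the terms $k\ge3$
do not contribute to the limit.
\end{proof}

\begin{remark}
The bound $\theta>1$ cannot be lowered, even for polynomial kernels. For
$\theta<1$ there are bounded centered real sequences for which
$n^{-1/2}\sum_{i\le n}X_i$ is not tight (Davydov \cite{Davydov}), and one can
take $g(x,y)=xy$.
\end{remark}

\section{The use of Hadamard matrices for the sharpness of the
threshold}\label{sec:sharp}

In this section we show that neither the threshold in part (i) of Theorem
\ref{thm:holder} nor the exponent in part (ii) can be improved. Let $\K$ be the
Banach space of all symmetric $g\in\Ho^s$ on $[0,1]^D\times[0,1]^D$ with
$\int g(x,y)\dd y=0$ for all $x$. If $F$ is the uniform law, these kernels are
degenerate and $V_g(F)=0$.

\begin{theorem}\label{thm:sharp}
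Let $D\in\N$, $\theta>1$ and $0<s<D/(4\theta+2)$, so that $\gamma>0$. There is a
strictly stationary sequence, uniformly distributed on $[0,1]^D$ and with
$\alpha(n)=O(n^{-\theta})$, that has the following property. For all $g$ in a
residual subset of $\K$, for every $\beta<\gamma$ and for all constants $c_n$,
the sequence
\[
n^{-\beta}\bigl(nV_g(F_n)-c_n\bigr),\qquad n\in\N,
\]
is not tight.
\end{theorem}

The kernel $\binom m2^{-1}\sum_{k<l}g(x_k,x_l)$ has the same $V$-statistic as
$g$. So the theorem provides counterexamples of every degree $m\ge2$.

The construction exploits the fact, going back to Dehling \cite{Dehling83}, that
in high dimension strongly dependent variables can have a small coefficient
$\alpha$. We first work on a single scale, with a finite alphabet. Each
observation will be either a sender or a receiver. The sign of a receiver is
slightly correlated with the signs of $N$ earlier senders, in a pattern
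prescribed by a Hadamard matrix. The $V$-statistic adds up these correlations,
whereas a pair of events from the past and from the future can hardly detect
them.

Let $N\ge2$ be even, let $d\ge N^3$ be a power of two, and put
$\lambda:=(24N\log d)^{-1/2}$. Let $H$ be a symmetric $d\times d$ matrix with
entries $\pm1$ and $H^2=dI$, for instance Sylvester's matrix. Let
$\tau_t,u_t,\epsilon_t,w_t,\zeta_t$, $t\in\Z$, be independent. The first four
are uniform on $\{0,1\}$, $\{1,\dots,d\}$, $\{-1,1\}$ and $[-1,1]$,
respectively, and $\zeta_t$ is Bernoulli with mean $1/N$. With $e_1,\dots,e_d$
the unit vectors of $\R^d$, put
\[
z_t:=\tau_t\epsilon_te_{u_t},\qquad J_t:=\{t-2N,\dots,t-N-1\},\qquad
m_t:=\lambda\sum_{i\in J_t}Hz_i\in\R^d .
\]
Let $\sigma_t:=-1$ if $\zeta_i=1$ for some $i\in(t-N,t]$, and $\sigma_t:=1$
otherwise. We call $t$ a sender if $\tau_t=1$ and a receiver if $\tau_t=0$, and
we define
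\[
Y_t:=(\tau_t,u_t,\eta_t),\qquad
\eta_t:=\begin{cases}\sigma_t\epsilon_t,&\tau_t=1,\\
2\cdot\one_{\{w_t\le m_t(u_t)\}}-1,&\tau_t=0.\end{cases}
\]
Given all variables other than $w_t$, the sign of a receiver has mean
$[m_t(u_t)]$, where $[x]:=(x\wedge1)\vee(-1)$. The sequence $Y$ is strictly
stationary. By the symmetry of the $\epsilon_i$, the letter $Y_t$ is uniform on
its alphabet of $4d$ letters. We write $Y^+$ for the sequence obtained by
setting all $\sigma_t$ equal to $1$. The slowly varying signs $\sigma_t$ serve
only to rule out a repair by centering.

By Hoeffding's inequality, for every set $J$ of at most $N$ indices and every
$v\in\{1,\dots,d\}$,
\begin{equation}\label{eq:hoeff}
\pr\Bigl[\Bigl|\lambda\sum_{i\in J}(Hz_i)(v)\Bigr|>\frac12\Bigr]
\le2e^{-1/(8N\lambda^2)}=2d^{-3}.
\end{equation}
In the next two lemmas all constants are absolute.

\begin{lemma}\label{lem:mixing}
The mixing coefficients of $Y$ are at most $C\sqrt{N/d}$ for all $n\ge1$, and
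they vanish for $n>2N$.
\end{lemma}

\begin{proof}
The second claim holds because $Y_t$ only involves variables with indices in
$[t-2N,t]$. For the first, let $A\in\sigma(Y_t:t\le0)$ and
$B\in\sigma(Y_t:t\ge1)$.

\emph{Step 1: Removal of the $\sigma_t$.} The signs $\epsilon_i$, $-N\le i\le0$,
are not used by any receiver $t\le0$. Being symmetric, they hide the
corresponding $\sigma_i$. So $\pr[A\mid\sigma]$ depends only on
$(\sigma_i)_{i<-N}$. Further, $\pr[B\mid\sigma]$ depends only on
$(\sigma_i)_{i\ge1}$. These two families are independent, and hence
$\cov(\one_A,\one_B)=\ex[\cov(\one_A,\one_B\mid\sigma)]$. The sequence $Y^+$ is
independent of $\sigma$, and for given $\sigma$ each $Y_t$ is a function of
$Y_t^+$. It therefore suffices to treat $Y^+$, and we assume $Y=Y^+$ from now
on.

\emph{Step 2: Conditioning on the future senders.} Let
$\mathbf z:=(z_i)_{-2N<i\le0}$ and $\mathcal G:=\sigma(z_t:t\ge1)$. The
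$\sigma$-field $\mathcal G$ is independent of all variables with index at most
$0$. It determines which $t\ge1$ are senders, and it determines their letters.
For $t\ge1$ write
\[
m_t=b_t+\lambda Hs_t,\qquad s_t:=\sum_{i\in J_t,\,i\le0}z_i .
\]
Then $b_t$ is $\mathcal G$-measurable, and $s_t=0$ for $t>2N$. Given
$\mathcal G$ and all variables with index at most $0$, the pairs $(u_t,\eta_t)$
of the receivers $t\ge1$ are independent, and they take the value $(v,\eta)$
with probability $(1+\eta[m_t(v)])/(2d)$. So the conditional probability of $B$
is a function $P_B(\mathbf z)$, which also depends on $\mathcal G$. With
$P_A(\mathbf z):=\pr[A\mid\mathbf z]$ we get
\[
\cov(\one_A,\one_B)=\ex\bigl[(P_A(\mathbf z)-\pr[A])P_B(\mathbf z)\bigr].
\]
Call $\mathbf z$ good if its non-zero components have distinct supports and
$|\lambda Hs_t|_\infty\le1/2$ for $1\le t\le2N$. By (\ref{eq:hoeff}), this fails
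with probability at most $CN^2/d$. Likewise, $|b_t|_\infty\le1/2$ for
$1\le t\le2N$, except on an event of $\mathcal G$ with probability at most
$4N/d^2$. Put
\[
f(\mathbf z):=\bigl(P_A(\mathbf z)-\pr[A\mid\mathbf z\text{ good}]\bigr)
\one_{\{\mathbf z\text{ good}\}} .
\]
Then $|f|\le1$, $\ex f=0$ and $\ex|P_A-\pr[A]-f|\le CN^2/d$. Since $d\ge N^3$,
we have $N^2/d\le\sqrt{N/d}$. It is thus enough to fix $(z_t)_{t\ge1}$ outside
the exceptional event and to prove
\begin{equation}\label{eq:goal}
\bigl(\ex[f(\mathbf z)P_B(\mathbf z)]\bigr)^2\le CN/d,
\end{equation}
the expectation being taken over $\mathbf z$.

\emph{Step 3: The second moment of the likelihood ratio.} Let $\mu$ be the law
of the future receivers for $\mathbf z=0$. For good $\mathbf z$, their law has
the $\mu$-density
\[
\Lambda_{\mathbf z}=\prod_t
\Bigl(1+\frac{\lambda\eta_t(Hs_t)(u_t)}{1+\eta_tb_t(u_t)}\Bigr),
\]
where $t$ runs through the receivers in $[1,2N]$. Let $\mathbf z'$ be an
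independent copy of $\mathbf z$. By the Cauchy--Schwarz inequality in
$L^2(\mu)$, the left-hand side of (\ref{eq:goal}) is at most
$\ex[f(\mathbf z)f(\mathbf z')Q(\mathbf z,\mathbf z')]$, where
\[
Q(\mathbf z,\mathbf z'):=\int\Lambda_{\mathbf z}\Lambda_{\mathbf z'}\dd\mu
=\prod_t\bigl(1+q_t(\mathbf z,\mathbf z')\bigr),\qquad
q_t:=\frac{\lambda^2}d\sum_{v=1}^d\frac{(Hs_t)(v)(Hs_t')(v)}{1-b_t(v)^2}.
\]
Write $Q\preceq Q'$ if $Q'-Q$ is a positive semidefinite kernel. Since
$H^2=dI$, we have
$0\preceq q_t\preceq2\lambda^2\langle s_t,s_t'\rangle$. By the Schur product
theorem,
\[
Q\preceq\exp\Bigl(2\lambda^2\sum_{t=1}^{2N}\langle s_t,s_t'\rangle\Bigr)
=\prod_{-2N<i,j\le0}(1+E_{ij}),\qquad
E_{ij}:=\exp(\kappa_{ij}\langle z_i,z_j'\rangle)-1,
\]
with constants $0\le\kappa_{ij}\le2N\lambda^2\le1/2$. In particular,
$|E_{ij}|\le|\langle z_i,z_j'\rangle|\in\{0,1\}$. We expand the product and
integrate it against $f(\mathbf z)f(\mathbf z')$.

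The constant term contributes $(\ex f)^2=0$. For the linear terms put
$f_i:=\ex[f\mid z_i]$. These are the projections of $f$ onto mutually orthogonal
spaces of centered variables, so $\sum_i\|f_i\|_2^2\le1$. Given either of $z_i$
and $z_j'$, the probability that $\langle z_i,z_j'\rangle\ne0$ is at most $1/d$.
Hence, by the Cauchy--Schwarz inequality,
\[
\sum_{i,j}\bigl|\ex[f(\mathbf z)f(\mathbf z')E_{ij}]\bigr|
=\sum_{i,j}\bigl|\ex[f_i(z_i)f_j(z_j')E_{ij}]\bigr|
\le\frac1d\Bigl(\sum_i\|f_i\|_2\Bigr)^2\le\frac{2N}d .
\]
The remaining terms sum in absolute value to at most $\sum_{k\ge2}\binom\nu k$,
where $\nu:=\sum_{i,j}|\langle z_i,z_j'\rangle|$. For fixed good $\mathbf z$,
the variable $\nu$ is binomial with $2N$ trials and success probability at most
$N/d$. So these terms contribute at most
\[
\sum_{k\ge2}\frac{(2N^2/d)^k}{k!}\le\frac{4N^4}{d^2}\le\frac{4N}d .
\]
This proves (\ref{eq:goal}).
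\end{proof}

On the alphabet of $Y$ we define the symmetric kernel
\[
h\bigl((\tau,u,\eta),(\tau',u',\eta')\bigr):=
\one_{\{\tau\ne\tau'\}}\,\eta\eta'H_{uu'} .
\]
Its average over either argument is zero.

\begin{lemma}\label{lem:large}
Assume that $\lambda N\ge1$. Let $(\chi_1,\dots,\chi_{3N})$ have components in
$[0,1]$, be independent of all variables above, and satisfy
$\ex[\chi_i\chi_t]\ge1/2$ for all $i,t$. Then
$T:=\sum_{i,t=1}^{3N}\chi_i\chi_th(Y_i,Y_t)$ satisfies
\[
\pr[T\ge\lambda N^2/16]\ge c\qquad\text{and}\qquad
\pr[T\le-\lambda N^2/16]\ge c .
\]
\end{lemma}

\begin{proof}
Let $T^+$ be the same sum for $Y^+$. It is independent of $\sigma$. Each
non-zero term of $T$ involves exactly one sender. Hence $T=\pm T^+$ on the event
that $\sigma_1,\dots,\sigma_{3N}$ all equal $\pm1$. Split $(-N,3N]$ into eight
intervals of length $N/2$. The event with sign $+$ occurs if $\zeta$ vanishes on
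all of them, and the event with sign $-$ occurs if $\zeta$ takes the value $1$
on each of them. Both probabilities are bounded away from zero. So it suffices
to show that $\pr[T^+\ge\lambda N^2/16]\ge c$.

We have
\[
T^+=2\sum_{t=1}^{3N}(1-\tau_t)\chi_t\eta_t\Xi_t,\qquad
\Xi_t:=\sum_{i=1}^{3N}\chi_i(Hz_i)(u_t).
\]
If $i\notin J_t$, then $\ex[(1-\tau_t)\eta_t(Hz_i)(u_t)]=0$ by the symmetry of
$\epsilon_i$. If $i\in J_t$, let $R:=m_t(u_t)-\lambda(Hz_i)(u_t)$. Averaging
over $\tau_t$, $\tau_i$ and $\epsilon_i$ and using (\ref{eq:hoeff}), we get
\[
\ex[(1-\tau_t)\eta_t(Hz_i)(u_t)]
=\frac18\,\ex\bigl([R+\lambda]-[R-\lambda]\bigr)
\ge\frac\lambda4\,\pr[|R|\le1/2]\ge\frac\lambda8 .
\]
For $2N<t\le3N$ we have $J_t\subset[1,3N]$, and therefore
$\ex T^+\ge\lambda N^2/8$.

Given all variables except the $w_t$, the signs of the receivers are independent
with means $[m_t(u_t)]$. By Khintchine's inequality in the $\epsilon_i$, we have
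$\|\Xi_t\|_4\le C\sqrt N$ and $\|m_t(u_t)\|_4\le C\lambda\sqrt N$. Thus
\[
\|T^+\|_2\le2\Bigl(\sum_t\ex[\Xi_t^2]\Bigr)^{1/2}
+2\sum_t\|m_t(u_t)\|_4\|\Xi_t\|_4\le C(N+\lambda N^2)\le C\lambda N^2 .
\]
The claim follows from the Paley--Zygmund inequality
$\pr[T^+\ge\ex T^+/2]\ge(\ex T^+)^2/(4\|T^+\|_2^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{The sequence.} For $j\ge1$ let $k_j:=(j+j_0)!$, $K_j:=k_1+\dots+k_j$ and
$d_j:=2^{Dk_j-2}$, and put $K_0:=0$. Let $N_j$ be the largest even integer not
exceeding $d_j^{1/(2\theta+1)}$, and let $\lambda_j$ be the corresponding value
of $\lambda$. If $j_0$ is large, then for all $j$
\[
N_j\ge2,\qquad d_j\ge N_j^3,\qquad\lambda_jN_j\ge1,\qquad N_{j+1}\ge2N_j .
\]
Let $Y^{(j)}$, $j\ge1$, be independent sequences constructed as above from
$(N_j,d_j)$, and let $h_j$ be the corresponding kernels. Identify the
$4d_j=2^{Dk_j}$ letters of $Y^{(j)}$ with the binary $D\times k_j$ arrays. Let
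$X_t$ be the point of $[0,1]^D$ whose coordinates have, for every $j$, the
binary digits $Y_t^{(j)}$ at the positions $K_{j-1}+1,\dots,K_j$. Then $(X_t)$
is strictly stationary with uniform marginal law. The coefficient $\alpha$ is
subadditive over independent sequences (Bradley \cite{Bradley}, Theorem 5.1).
Since $\sqrt{N_j/d_j}\le N_j^{-\theta}$, Lemma \ref{lem:mixing} gives
\[
\alpha(n)\le C\sum_{j:\,2N_j\ge n}N_j^{-\theta}\le Cn^{-\theta}.
\]

\emph{Test kernels.} Let $\chi:\R^D\to[0,1]$ be smooth and $\Z^D$-periodic.
Suppose that it vanishes near the boundary of the unit cube and equals $1$ on a
subset of the cube with volume $3/4$. Let $a_j(x)$ be the letter formed by the
$j$th group of digits of $x$, and put
\[
g^{(j)}(x,y):=2^{-sK_j}h_j(a_j(x),a_j(y))\,\chi(2^{K_j}x)\,\chi(2^{K_j}y).
\]
This function is smooth, and its derivatives of order $l\le\lceil s\rceil$ are
bounded by $C2^{(l-s)K_j}$. Hence $(g^{(j)})$ is a bounded sequence in $\K$. The
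variables $\chi_t:=\chi(2^{K_j}X_t)$ are functions of the sequences $Y^{(i)}$,
$i>j$, and $\ex[\chi_i\chi_t]\ge1/2$. So Lemma \ref{lem:large} applies.

Let $F_n'$ be the empirical measure of an independent copy of $(X_t)$, and put
$B_n(g):=n(V_g(F_n)-V_g(F_n'))$. With $n_j:=3N_j$, Lemma \ref{lem:large} gives a
constant $c_0>0$ such that
\begin{equation}\label{eq:lower}
\pr\bigl[B_{n_j}(g^{(j)})\ge2^{-sK_j}\lambda_jN_j/24\bigr]\ge c_0
\qquad\text{for all }j.
\end{equation}
Since $K_j/k_j\to1$, we have $2^{K_j}=N_j^{(2\theta+1)/D+o(1)}$. Further,
$\lambda_jN_j=N_j^{1/2+o(1)}$. So the level in (\ref{eq:lower}) equals
$n_j^{\gamma+o(1)}$.

\emph{A category argument.} For rational $\beta<\gamma$ and $M\in\N$ let
\[
\K_{\beta,M}:=\bigl\{g\in\K:\ \pr[|B_n(g)|>Mn^\beta]\le c_0/3
\text{ for all }n\bigr\}.
\]
This set is closed by Fatou's lemma. Suppose that it contains a ball of radius
$\varrho>0$. Since $B_n$ is linear in $g$, we then have
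$\pr[|B_n(g)|>2Mn^\beta]\le2c_0/3$ for all $n$ and all $g$ of norm less than
$\varrho$. Applied to a fixed small multiple of $g^{(j)}$ with large $j$, this
contradicts (\ref{eq:lower}). Hence the union of the sets $\K_{\beta,M}$ is
meager. If $n^{-\beta}(nV_g(F_n)-c_n)$ is tight for some $\beta<\gamma$, then so
is $n^{-\beta}B_n(g)$, and $g$ belongs to this union. The complement of the
union is residual, and it is dense by Baire's theorem.
\end{proof}

\begin{remark}
(i) The bound on $p$ in Theorem \ref{thm:limit} is sharp as well. For
$p>4\theta+2$, take $D=1$ and $1/p<s<1/(4\theta+2)$ in Theorem \ref{thm:sharp}.
By Example \ref{ex:holder}, the resulting kernels have the representation
(\ref{eq:rep}) with bounded $\varphi$ and $\psi$.

(ii) The empirical distribution function of the sequence in Theorem
\ref{thm:sharp} satisfies the functional central limit theorem at the rate
$a_n=\sqrt n$; see Rio \cite{Rio}, Chapter 7. For the kernels of \cite{BZ}, this
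forces a degenerate $V$-statistic to be of order $a_n^{-2}$ or smaller. Theorems
\ref{thm:holder}(ii) and \ref{thm:sharp} show that for H\"older kernels every
exponent strictly between $1$ and $2$ occurs as the worst case.

(iii) We do not decide whether the limit theorem holds at the critical value
$s=D/(4\theta+2)$ itself, where Theorem \ref{thm:holder}(ii) gives
$\ex|nR_n|\le n^{o(1)}$. Nor do we determine the critical smoothness for
degeneracy of higher order, that is, when $g_2^\circ=0$ and the limit in Theorem
\ref{thm:holder}(i) vanishes.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BP} Benedek, A. and Panzone, R. (1961). The spaces $L^P$, with mixed
norm. \emph{Duke Math. J.} \textbf{28} 301--324.

\bibitem{BZ12} Beutner, E. and Z\"ahle, H. (2012). Deriving the asymptotic
distribution of $U$- and $V$-statistics of dependent data using weighted
empirical processes. \emph{Bernoulli} \textbf{18} 803--822.

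\bibitem{BZ} Beutner, E. and Z\"ahle, H. (2014). Continuous mapping approach to
the asymptotics of $U$- and $V$-statistics. \emph{Bernoulli} \textbf{20}
846--877.

\bibitem{Billingsley} Billingsley, P. (1999). \emph{Convergence of Probability
Measures}, 2nd ed. New York: Wiley.

\bibitem{BV} Borisov, I.S. and Volodko, N.V. (2008). Orthogonal series and limit
theorems for canonical $U$- and $V$-statistics of stationary connected
observations. \emph{Siberian Adv. Math.} \textbf{18} 242--257.

\bibitem{Bradley} Bradley, R.C. (2005). Basic properties of strong mixing
conditions. A survey and some open questions. \emph{Probab. Surv.} \textbf{2}
107--144.

\bibitem{Buecher} B\"ucher, A. (2015). A note on weak convergence of the
sequential multivariate empirical process under strong mixing. \emph{J. Theoret.
Probab.} \textbf{28} 1028--1037.

\bibitem{Carlstein} Carlstein, E. (1988). Degenerate $U$-statistics based on
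non-independent observations. \emph{Calcutta Statist. Assoc. Bull.} \textbf{37}
55--65.

\bibitem{Cuny} Cuny, C. (2017). Invariance principles under the
Maxwell--Woodroofe condition in Banach spaces. \emph{Ann. Probab.} \textbf{45}
1578--1611.

\bibitem{Davydov} Davydov, Yu.A. (1973). Mixing conditions for Markov chains.
\emph{Theory Probab. Appl.} \textbf{18} 312--328.

\bibitem{Dehling83} Dehling, H. (1983). A note on a theorem of Berkes and
Philipp. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{62} 39--42.

\bibitem{DP} Dehling, H. and Philipp, W. (1982). Almost sure invariance
principles for weakly dependent vector-valued random variables. \emph{Ann.
Probab.} \textbf{10} 689--701.

\bibitem{DSW} Dehling, H., Sharipov, O.Sh. and Wendler, M. (2015). Bootstrap for
dependent Hilbert space-valued random variables with application to von Mises
statistics. \emph{J. Multivariate Anal.} \textbf{133} 200--215.

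\bibitem{DW} Dehling, H. and Wendler, M. (2010). Central limit theorem and the
bootstrap for $U$-statistics of strongly mixing data. \emph{J. Multivariate
Anal.} \textbf{101} 126--137.

\bibitem{DG} Denker, M. and Gordin, M. (2014). Limit theorems for von Mises
statistics of a measure preserving transformation. \emph{Probab. Theory Related
Fields} \textbf{160} 1--45.

\bibitem{Giraudo} Giraudo, D. (2026). Functional central limit theorems for
$U$-statistics of $\beta$-mixing data. Preprint, arXiv:2605.30999.

\bibitem{Hoeffding} Hoeffding, W. (1948). A class of statistics with
asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}
293--325.

\bibitem{HJ} Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space
valued random variables. \emph{Studia Math.} \textbf{52} 159--186.

\bibitem{Ibragimov} Ibragimov, I.A. (1962). Some limit theorems for stationary
processes. \emph{Theory Probab. Appl.} \textbf{7} 349--382.

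\bibitem{Janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge:
Cambridge Univ. Press.

\bibitem{Leucht} Leucht, A. (2012). Degenerate $U$- and $V$-statistics under
weak dependence: Asymptotic theory and bootstrap consistency. \emph{Bernoulli}
\textbf{18} 552--585.

\bibitem{PU} Peligrad, M. and Utev, S. (2005). A new maximal inequality and
invariance principle for stationary sequences. \emph{Ann. Probab.} \textbf{33}
798--815.

\bibitem{PUW} Peligrad, M., Utev, S. and Wu, W.B. (2007). A maximal
$L_p$-inequality for stationary sequences and its applications. \emph{Proc.
Amer. Math. Soc.} \textbf{135} 541--550.

\bibitem{PisierMem} Pisier, G. (2010). Complex interpolation between Hilbert,
Banach and operator spaces. \emph{Mem. Amer. Math. Soc.} \textbf{208}, no.~978.

\bibitem{PisierBook} Pisier, G. (2016). \emph{Martingales in Banach Spaces}.
Cambridge: Cambridge Univ. Press.

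\bibitem{Rio} Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random
Processes}. Berlin: Springer.

\bibitem{Mises} von Mises, R. (1947). On the asymptotic distribution of
differentiable statistical functions. \emph{Ann. Math. Statist.} \textbf{18}
309--348.

\bibitem{Yoshihara} Yoshihara, K. (1976). Limiting behavior of $U$-statistics
for stationary, absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete}
\textbf{35} 237--252.

\end{thebibliography}

\end{document}
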